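# On the Average Number of Relevant Features in Approximations of Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision tree of depth $d$ gives every instance an explanation of size at most $d$. Yet an instance can have $2^{2^{\Omega(d)}}$ sufficient reasons, and the features occurring in them, called relevant features, can number $2^{\Omega(d)}$ on average. We study how much of this explosion remains when a fixed fraction $0<\varepsilon<1/2$ of the predictions may be changed. We prove that, under any distribution, every Boolean decision tree of depth $d$ is within $\varepsilon$ of a deeper tree with only $d^{O(\log d\,\log\log d)}$ relevant features on average. Given the new tree, all but a fraction $\varepsilon$ of the instances have at most $2^{d^{O((\log\log d)^2)}}$ sufficient reasons. The bound on relevant features is optimal up to the factor $\log\log d$ in the exponent: under the uniform distribution, every Boolean function within $\varepsilon$ of the complete tree with distinct variables has $d^{\Omega(\log d)}$ relevant features on average. We also determine the price in depth. For $\log^4 d\le r\le \sqrt d/5$, depth $d^{\Theta(\log d/\log r)}$ is sufficient, and in the worst case necessary, to bring the average number of relevant features down to $2^r$.

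## 1 Introduction

A sufficient reason for a prediction is an irredundant set of features of the instance that forces this prediction [8]. One such reason is easy to derive from a decision tree: start from the path followed by the instance and delete redundant features [10]. The reason obtained is no longer than the depth of the tree.

Audemard, Bellart, Bounia, Koriche, Lagniez and Marquis [3] showed that one reason can say little about the others. A tree of depth $d$ may give an instance a number of sufficient reasons that is doubly exponential in $d$, and they found huge numbers of dissimilar reasons in learned trees. They proposed to summarize the reasons by the *necessary* features (those in every reason), the *relevant* features (those in some reason), and the *explanatory importance* of each feature (the proportion of reasons containing it). The first two summaries are computable in polynomial time, but the second can be exponentially longer than any path of the tree.

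Finer information is hard to obtain. Finding a shortest sufficient reason is NP-hard [4], and counting the reasons that contain a given feature is #P-complete [7]. Listing all the reasons is at least as hard as hypergraph dualization [9], which has no output-polynomial algorithm under the Exponential Time Hypothesis [12]. Passing to probabilistic reasons does not restore tractability [2].

These results keep the classifier fixed. A learned tree, however, is only one of many classifiers of nearly the same accuracy. It is thus natural to ask whether the explosion is forced by the prediction task, or whether a nearby classifier avoids it. The closest earlier work is that of Blanc, Lange and Tan [5]. Building on a theorem of Smyth [13], they approximate a classifier by an implicitly represented tree in order to find *one* short approximate explanation for most instances. This does not control the other explanations, since shallow trees already exhibit the explosion. We know of no earlier general bound, subexponential in $d$, on the number of relevant features of an approximation.

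We show that, for a fixed error and in the worst case over trees of depth $d$ and distributions, the least achievable average number of relevant features lies between
$$d^{\,\Omega(\log d)}\qquad\text{and}\qquad d^{\,O(\log d\,\log\log d)}.$$
The upper bound does not depend on the number of variables. It makes all the sufficient reasons of a typical instance short at once, and its construction reduces their number by almost one exponential. It extends to any classifier that gives each instance at least one short sufficient reason. The lower bound concerns the complete tree used in [3], under the uniform distribution, and applies to every approximating function, however it is represented.

The approximating tree is deeper than the original one, and we show that this is unavoidable. For approximations of the complete tree, having fewer relevant features requires having more necessary ones. Over a wide range, we determine this trade-off up to a constant factor in the exponent.

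Section 2 fixes the terminology. Section 3 presents the construction and the two bounds above, and Section 4 the trade-off. Section 5 discusses the limits of the results. All proofs are gathered in a final appendix.

## 2 Decision Trees, Explanations and Approximations

Classifiers are Boolean functions of $n$ variables, and instances are elements of $\{0,1\}^n$. We write $[k]=\{1,\dots,k\}$, and $\log$ is the binary logarithm. For a set $A$ of variables, $x^A$ is the instance obtained from $x$ by flipping the variables of $A$. We let $Q(x,Z)=\{x^A : A\subseteq Z\}$. Once $x$ is fixed, we identify each of its literals with the corresponding variable.

**Definition 1 (Explanations).** A set $Z$ of variables is *free* for $x$ given $g$ if $g$ is constant on $Q(x,Z)$. A *sufficient reason* is the complement of a maximal free set. A *contrastive explanation* is a minimal set that is not free.

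**Definition 2 (Explanatory Features [3]).** $\mathit{Nec}(x,g)$ is the intersection, and $\mathit{Rel}(x,g)$ the union, of the sufficient reasons for $x$ given $g$. Their elements are called *necessary* and *relevant*, respectively.

Every free set extends to a maximal one. Hence $v$ is necessary if and only if $g(x^{\{v\}})\ne g(x)$. Likewise, $v$ is relevant if and only if there is a free set $Z$ such that $Z\cup\{v\}$ is not free. In particular, every element of a contrastive explanation is relevant.

**Definition 3 (Approximation).** Given a distribution $\mu$ on instances, $g$ is an *$\varepsilon$-approximation* of $f$ under $\mu$ if $\Pr_{x\sim\mu}[g(x)\neq f(x)]\le\varepsilon$.

Decision trees are binary and test no variable twice on a path. A variable may be tested in any number of branches. The *depth* is the largest number of tests on a path. By *node* we mean an internal node, and the root has *level* 1. The variable tested at a node $w$ is $\mathrm{var}(w)$, and $\mathrm{anc}(w)$ is the set of variables tested at its strict ancestors.

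**Definition 4 (Deviations).** For a node $w$ and an instance $x$, $\mathrm{dev}(w,x)$ is the set of levels at which the path from the root to $w$ takes the branch that disagrees with $x$.

For a fixed $x$, a node is determined by its level and its set of deviations. The following tree from [3] serves as our running example.

**Example 1.** Let $T_d$ be the complete tree of depth $d$ whose $2^d-1$ nodes carry distinct variables, and which outputs the value of the last variable tested. The number $a_d$ of sufficient reasons for the all-ones instance satisfies $a_1=1$ and $a_{d+1}=a_d^2+a_d$ [3], so it is doubly exponential in $d$.

Now draw $x$ uniformly, and fix $B\subseteq[d-1]$. Let $w$ be the node of level $d$ with $\mathrm{dev}(w,x)=B$, and let $Z$ consist of the variables of its ancestors at the levels in $B$. The instances of $Q(x,Z)$ reach $|B|+1$ nodes of level $d$, including $w$. With probability $2^{-|B|}$ the variables of these nodes have equal values, and then $\mathrm{var}(w)$ is relevant. Summing over $B$ gives $\mathbb E_x|\mathit{Rel}(x,T_d)|\ge(3/2)^{d-1}$.

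## 3 Shrinking the Set of All Sufficient Reasons

**Looking ahead and perturbing the leaves.** A sparse set can meet every large subcube, a fact familiar from Turán problems in the hypercube [1, 11]. For example, a classifier that abstains whenever the Hamming weight is a multiple of $q\ge2$ has no free set of size $q$. It has few sufficient reasons, but each of them contains almost all the features. We borrow the idea of a sparse obstacle, and make it depend only on nodes that are close to the path of the instance.

Let $T$ have depth at most $d$, where $d\ge2$. Given integers $b\ge2$ and $c\ge1$, put
$$J=\lceil\log_b d\rceil,\qquad h_i=b^{\,J-i}\quad(0\le i\le J),\qquad K=d^{\,cJ+1}.$$

**Definition 5 (Visible Node).** Let $w$ be a node of $T$ of level $k$, and let $\mathrm{dev}(w,x)=\{p_1<\dots<p_t\}$. Then $w$ is *visible* from $x$ if $t\le cJ$ and $k-p_i\le h_{\lceil i/c\rceil}$ for every $i\le t$.

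Thus one may leave the path of $x$, but the distance that can still be travelled is divided by $b$ after every $c$ deviations. Four properties are immediate.

- The nodes on the path of $x$ are visible from $x$.
- The ancestors of a visible node are visible.
- The visibility of $w$ depends only on the values of $x$ on $\mathrm{anc}(w)$.
- There are at most $K$ possibilities for the level and deviation set of a visible node.

**Definition 6 (Perturbed Look-Ahead Tree).** Let $0<\varepsilon\le1/2$. The random tree $G=G(T,b,c,\varepsilon)$ goes through the levels of $T$ in increasing order. At each level it tests, in a fixed order, the variables of the visible nodes that it has not tested yet. Each leaf of $G$ first receives the prediction of $T$. The labels of the leaves are then flipped independently, each with probability $\varepsilon$.

By the properties above, the visible nodes of a level are determined by the earlier tests, and $T$ is constant on the instances that reach a given leaf of $G$. So $G$ is a well-defined decision tree of depth at most $K$. On input $x$, it tests exactly the variables of the nodes visible from $x$. It need not be written out: its paths are computed from $T$, and the label of a leaf can be drawn and stored when it is first needed.

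**Example 2.** For $T_4$ with $b=2$ and $c=1$, we have $h_1=2$ and $h_2=1$. The visible nodes are those on the path of $x$, together with the top two levels of every subtree hanging from this path.

**Few relevant features are enough.** A node far from the path of $x$ can matter only if many variables on the way to it can be freed together. Some of these variables must then be close enough to remain visible when the others are flipped. Their subcube reaches many leaves of $G$, and these leaves are unlikely to carry the same label. This leads to our main result.

**Proposition 1.** *Let $T$ be a decision tree of depth at most $d$, where $d\ge2$. Let $0<\varepsilon\le1/2$ and $\lambda=\log((\log d)/\varepsilon)$. For suitable $b$ and $c$, the random tree $G(T,b,c,\varepsilon)$ has depth $d^{O(\lambda\log d)}$, and the following hold for each fixed instance $x$.*

1. *$\Pr[G(x)\ne T(x)]=\varepsilon$.*
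2. *$\mathbb E\,|\mathit{Rel}(x,G)|\le d^{O(\lambda\log d)}$.*
3. *With probability at least $1-\varepsilon$, the instance $x$ has at most $2^{d^{O(\lambda^2)}}$ sufficient reasons given $G$, they can be listed in time $2^{d^{O(\lambda^2)}}\mathrm{poly}(n)$, and every contrastive explanation for $x$ has size $O(\lambda^2\log d)$.*

*Probabilities and expectations are over $G$, and the implied constants are absolute.*

The list in item 3 yields the shortest reasons and the explanatory importance of every feature given $G$. Since the construction does not refer to a distribution, averaging gives a single tree for any prescribed one.

**Corollary 1.** *Let $T,d,\varepsilon,\lambda$ be as above, and let $\mu$ be any distribution. Some decision tree $G$ of depth $d^{O(\lambda\log d)}$ is an $\varepsilon$-approximation of $T$ under $\mu$ and satisfies*
$$\mathbb E_{x\sim\mu}|\mathit{Rel}(x,G)|\le d^{O(\lambda\log d)}.$$
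*Moreover, outside a set of $\mu$-measure at most $\varepsilon$, instances have at most $2^{d^{O(\lambda^2)}}$ sufficient reasons given $G$.*

These are explanations of $G$. If no prediction of $T$ may be contradicted, the flipped leaves can be given a third label, "abstain", and the proofs apply unchanged. Whenever $G$ does not abstain, each of its sufficient reasons then also forces the prediction of $T$, although it may be redundant for $T$.

**Beyond shallow trees.** Two known results widen the scope. If every instance has a sufficient reason of size at most $k$ given $f$, then $f$ has a decision tree of depth at most $k^2$ (see [6]). If the shortest sufficient reason has average size at most $k$ under the uniform distribution, then some tree of depth $O(k^2/\varepsilon^9)$ is an $\varepsilon$-approximation of $f$ under that distribution [5, 13].

**Corollary 2.** *Fix $0<\varepsilon\le 1/2$.*

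1. *Under the uniform distribution, every decision tree of size $s$ has an $\varepsilon$-approximation with $(\log s)^{O(\log\log s\,\cdot\,\log\log\log s)}$ relevant features on average.*
2. *If $f$ gives every instance a sufficient reason of size at most $k$, then under any distribution $f$ has an $\varepsilon$-approximation with $k^{O(\log k\,\log\log k)}$ relevant features on average. Under the uniform distribution, it is enough that the shortest reason has average size at most $k$.*

**Polynomially many relevant features are not enough.** The quasi-polynomial bound is not an artifact of the construction. It is forced as soon as $T_d$ is predicted noticeably better than by chance.

**Proposition 2.** *Let $g$ be any Boolean function that agrees with $T_d$ on a fraction at least $1/2+\delta$ of the instances, where $\delta>0$. For every integer $j\ge1$ with $3^j<d$, a fraction at least $\delta3^{-j}$ of the instances $x$ satisfy*
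$$|\mathit{Rel}(x,g)|\ \ge\ \delta\,3^{-j}\left\lfloor\frac{d-1}{3^j}\right\rfloor^{j/3}.$$
*In particular, for fixed $\delta$, the uniform average of $|\mathit{Rel}(x,g)|$ is $d^{\Omega(\log d)}$.*

For a fixed error $0<\varepsilon<1/2$, Corollary 1 and Proposition 2 therefore place the worst-case optimum at $d^{(\log d)^{1+o(1)}}$. By Example 1, it is exponential in $d$ when no error is allowed.

## 4 Trading Necessary Features for Relevant Features

The tree $G$ has longer paths than $T$. One may prefer a smaller increase in depth, at the cost of more relevant features. The parameter $b$ controls this compromise, and the resulting trade-off is optimal up to a constant factor in the exponent.

**Proposition 3.** *Fix $0<\varepsilon<1/2$. Let $d$ be large enough in terms of $\varepsilon$, and let $r$ be an integer with $\log^4d\le r\le\sqrt d/5$.*

1. *Under any distribution, every decision tree of depth at most $d$ has an $\varepsilon$-approximation that is a decision tree of depth $d^{O(\log d/\log r)}$ and has at most $2^r$ relevant features on average.*
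2. *Under the uniform distribution, every $\varepsilon$-approximation of $T_d$ with at most $2^r$ relevant features on average has $d^{\Omega(\log d/\log r)}$ necessary features on average.*

*The implied constants are absolute.*

Item 2 holds for arbitrary Boolean functions. Necessary features belong to every sufficient reason, so it also bounds the average size of the *shortest* reason from below. In other words, the reasons of an approximation of $T_d$ can be confined to few features only if even the best of them becomes long on average.

For a decision tree, every necessary feature is tested on the path of the instance. Under the uniform distribution, the average length of this path is the entropy of the leaf reached, which is at most the logarithm of the size of the tree. Item 2 thus bounds both the depth and the logarithm of the size from below. For example, let $C$ be a large constant. Among the $\varepsilon$-approximations of $T_d$ by trees of size at most $2^{d^C}$, the least average number of relevant features is $2^{d^{\Theta(1/C)}}$.

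## 5 Conclusion

Most of the explosion of explanations in decision trees is due to insisting on exact predictions. Once a small constant error is allowed, the average number of relevant features can be reduced from exponential to quasi-polynomial in the depth. In general it cannot be made polynomial, and the reduction has to be paid for in necessary features.

The results are asymptotic, and we make no claim about the depths met in practice. The upper bounds hold on average or with high probability, and we do not know whether one approximation can satisfy them at all instances simultaneously. A factor $\log\log d$ separates the exponents in Propositions 1 and 2. Finally, our lower bounds concern features. Whether the bound on the number of sufficient reasons is close to optimal, among approximations with short reasons, remains open.

## Proofs

### Proof of Proposition 1

We begin with two lemmas that hold for all $b$ and $c$. Let $m\ge1$ be an integer, and put
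$$M=\sum_{i=1}^{c+1}\binom mi,\qquad a=bJm.$$
Only the labels of $G$ are random. They are independent, and each takes any given value with probability at most $1-\varepsilon$. Hence, for a fixed set of instances that reaches $\Lambda$ leaves of $G$,
$$\Pr[G\text{ is constant on this set}]\le(1-\varepsilon)^{\Lambda-1}\le e^{-\varepsilon(\Lambda-1)}.\tag{1}$$
Note also that if $w$ is visible from $y$, and $y'$ differs from $y$ on $\mathrm{var}(w)$, then $y$ and $y'$ reach different leaves of $G$.

**Lemma 1.** *Let $w$ be visible from $y$, and let $F\subseteq\mathrm{anc}(w)$. Then*
$$\Pr[G\text{ is constant on }Q(y,F)]\le\exp\Big(-\frac{\varepsilon M}{m}\,(|F|-a)\Big).$$

*Proof.* Let $w_1,\dots,w_k=w$ be the path to $w$ in $T$. Its variables are distinct, so we identify them with their levels. Let $D=\mathrm{dev}(w,y)=\{p_1<\dots<p_t\}$.

Define the *stage* of a level $j<k$ as $\lceil|D\cap[j-1]|/c\rceil$. It is at most $J$, and the levels of a given stage form an interval. Stage 0 has at most $d\le h_0$ levels. For $i\ge1$, the levels of stage $i$ lie strictly between $p_{(i-1)c+1}$ and $k$, so by visibility there are fewer than $h_i$ of them. In particular, stage $J$ is empty. Cut each stage $i<J$ into at most $b$ intervals of at most $h_{i+1}$ levels, called *windows*. There are at most $bJ$ windows.

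*Claim.* Let $j$ belong to a window $W$, and let $B\subseteq W\cap[j-1]$ have at most $c$ elements. Then $w_j$ is visible from $y^B$.

To see this, let $i$ be the stage of $W$. The set $\mathrm{dev}(w_j,y^B)$ is the symmetric difference of $D\cap[j-1]$ and $B$, so its size is at most $(i+1)c\le cJ$. Let $p$ be its $u$-th smallest element. If $p<\min W$, then $p=p_u$, and $j-p\le k-p_u\le h_{\lceil u/c\rceil}$. Otherwise $p\in W$, and $j-p\le h_{i+1}\le h_{\lceil u/c\rceil}$ because $u\le(i+1)c$. This proves the claim.

In each window, form as many disjoint groups of $m$ elements of $F$ as possible. This gives at least $|F|/m-bJ=(|F|-a)/m$ groups. Let $\mathcal B$ consist of the empty set and of all non-empty sets of size at most $c+1$ contained in a single group. Then $|\mathcal B|\ge1+M(|F|-a)/m$.

Take distinct $B,B'\in\mathcal B$. Let $j$ be the least level at which they differ, say $j\in B$. The set $B\cap[j-1]$ has at most $c$ elements and lies in the window of $j$. By the claim, $w_j$ is visible from $y^{B\cap[j-1]}$, and hence from $y^B$. Since $y^B$ and $y^{B'}$ differ on $\mathrm{var}(w_j)$, they reach different leaves. So $Q(y,F)$ reaches at least $|\mathcal B|$ leaves, and (1) applies. ∎

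From now on, fix $x$. A *route* is a pair $(w,F)$ such that $F\subseteq\mathrm{anc}(w)$ and $w$ is visible from $x^F$. A route is determined by the level of $w$, the set $\mathrm{dev}(w,x^F)$, and the set of levels of $F$ on the path to $w$. Indeed, $\mathrm{dev}(w,x)$ is the symmetric difference of these two sets. So there are at most $Kd^f$ routes with $|F|=f$.

**Lemma 2.** *If $\varepsilon M\ge2m\ln d$, then $\mathbb E|\mathit{Rel}(x,G)|\le3Kd^a$.*

*Proof.* Let $v$ be relevant. There are a free set $Z$ and a set $A\subseteq Z$ such that flipping $v$ in $x^A$ changes the value of $G$. Thus $G$ tests $v$ on input $x^A$, and $v=\mathrm{var}(w)$ for some $w$ visible from $x^A$. With $F=A\cap\mathrm{anc}(w)$, the pair $(w,F)$ is a route and $F$ is free.

It follows that $|\mathit{Rel}(x,G)|$ is at most the number of routes whose set $F$ is free. Apply Lemma 1 with $y=x^F$, noting that $Q(x^F,F)=Q(x,F)$. The expected number of such routes is at most
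$$\sum_{f\le a}Kd^f+\sum_{f>a}Kd^f\,d^{-2(f-a)}\le2Kd^a+Kd^a.\qquad∎$$

**Items 1 and 2.** Take $b=2$, so that $J=\lceil\log d\rceil$. Let $m$ be the least positive integer such that
$$\varepsilon(2^m-1)\ge10\,m^2J\ln(d/\varepsilon),\tag{2}$$
and take $c=m$. The quantity $J\ln(d/\varepsilon)/\varepsilon$ is bounded by a polynomial in $(\log d)/\varepsilon$, so $m=O(\lambda)$. We now have $M=2^m-1$, $a=2Jm$ and $K=d^{mJ+1}$. The bound on the depth and item 1 hold by construction. Item 2 follows from Lemma 2.

**Item 3.** We exclude two events. By (2), $e^{-\varepsilon M}\le(\varepsilon/d)^{10m^2J}$.

*Event $E_1$:* there are a node $w$ and sets $A\subseteq F\subseteq\mathrm{anc}(w)$ such that $|F|=2a$, the node $w$ is visible from $x^A$, and $F$ is free.

Counting as for routes, at most $Kd^{2a}2^{2a}\le d^{10mJ}$ triples meet the conditions other than freeness. For each of them, Lemma 1 shows that $F$ is free with probability at most $e^{-\varepsilon M}$. Hence $\Pr[E_1]\le\varepsilon/2$.

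*Event $E_2$:* there are routes $(w_1,F_1),\dots,(w_m,F_m)$, with all $|F_i|<2a$, such that $U=\bigcup_iF_i$ and $V=\{\mathrm{var}(w_i):i\le m\}$ satisfy the following conditions.

- $|V|=m$, and $V$ is disjoint from every $\mathrm{anc}(w_i)$.
- Every $w_i$ is visible from $x^U$.
- $U\cup V$ is free.

There are at most $(Kd^{2a})^m\le d^{6m^2J}$ tuples of such routes. Under the first two conditions, every $w_i$ is visible from each of the $2^m$ instances $x^{U\cup B}$ with $B\subseteq V$. These instances therefore reach distinct leaves. By (1), the third condition then has probability at most $e^{-\varepsilon M}$. Hence $\Pr[E_2]\le\varepsilon/2$.

Assume that neither event occurs, and let $\kappa=2am=4Jm^2$. We prove the following statement.

$(*)$ *If $Z$ is free and $A\subseteq Z$, then $G$ tests fewer than $\kappa$ variables of $Z$ on input $y=x^A$.*

First, every node $w$ visible from $y$ satisfies $|Z\cap\mathrm{anc}(w)|<2a$. Otherwise, some node $w'$ on the path to $w$, possibly $w$ itself, has $F=Z\cap\mathrm{anc}(w')$ of size exactly $2a$. This node is visible from $y$, hence from $x^{A\cap F}$, and so $E_1$ occurs.

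Next, for each $z\in Z$ tested on input $y$, choose a node $w_z$ of least level among those that are visible from $y$ and carry $z$. Repeatedly select a remaining variable $z$ whose node has the greatest level, and discard $z$ together with $Z\cap\mathrm{anc}(w_z)$. Each round discards at most $2a$ variables.

Suppose that $z$ is selected before $z'$. Then $z'\notin\mathrm{anc}(w_z)$, since $z'$ was not discarded. Also $z\notin\mathrm{anc}(w_{z'})$, since otherwise $z$ would label a visible node of smaller level than $w_z$.

If there were at least $m$ rounds, the first $m$ selected nodes, with the sets $A\cap\mathrm{anc}(w_z)$, would witness $E_2$. Indeed, $x^U$ would agree with $y$ on the ancestors of these nodes, and $U\cup V$ would be contained in $Z$. So there are fewer than $m$ rounds, which proves $(*)$.

*Number of sufficient reasons.* For a set $Z$, let $G_Z$ be the part of $G$ reached by $Q(x,Z)$. It branches at the nodes labeled in $Z$ and follows $x$ elsewhere. If $Z$ is a maximal free set, its complement is exactly the set of variables at the non-branching nodes of $G_Z$, because a variable absent from $G_Z$ can be freed without reaching a new leaf. So $G_Z$ determines the sufficient reason.

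Cut $G_Z$ just below each branching node. By $(*)$, this gives fewer than $2^\kappa$ paths, each with at most $K+1$ vertices. Their lengths, listed in depth-first order, determine $G_Z$. Since $2^\kappa\le(2d)^{4m^2}$, the number of sufficient reasons is at most
$$(K+2)^{2^\kappa}=2^{d^{O(\lambda^2)}}.$$

*Listing.* To decide whether $Z$ is free, explore $G_Z$. Answer negatively as soon as a path contains $\kappa$ branching nodes or two leaves have different labels, and positively otherwise. By $(*)$ this test is correct, and it visits $O(2^\kappa K)$ vertices. Now go through all the lists of lengths, decode the candidate reasons, and keep those whose complement is a maximal free set. This takes time $2^{d^{O(\lambda^2)}}\mathrm{poly}(n)$.

*Contrastive explanations.* Let $C$ be a contrastive explanation. Flipping any variable of $C$ in $x^C$ changes the value of $G$, so $G$ tests all of $C$ on input $x^C$. Let $v$ be the last variable of $C$ tested. Then $G$ tests all of the free set $C\setminus\{v\}$ on input $x^{C\setminus\{v\}}$. By $(*)$, $|C|\le\kappa=O(\lambda^2\log d)$. ∎

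### Proof of Corollaries 1 and 2

Apply Proposition 1 with $\varepsilon/4$, and average over $x\sim\mu$. Consider the error of $G$, its average number of relevant features, and the measure of the instances for which item 3 fails. By Markov's inequality, each exceeds four times the bound on its expectation with probability at most $1/4$. So some $G$ meets all three requirements, which proves Corollary 1.

Truncating a tree of size $s$ after $\lceil\log(2s/\varepsilon)\rceil$ tests changes a fraction at most $\varepsilon/2$ of its predictions. Applying Corollary 1 with $\varepsilon/2$ to the truncated tree gives item 1 of Corollary 2. Item 2 follows in the same way from the two results quoted before that corollary. ∎

### Proof of Proposition 2

For an instance $y$ and a set $B\subseteq[d]$, let $y[B]$ be obtained from $y$ by flipping the variables that lie at the levels in $B$ on the path of $y$ in $T_d$.

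**Lemma 3.**

1. *Fix $B$. The node of level $k$ on the path of $y$ has deviation set $B\cap[k-1]$ with respect to $y[B]$. Moreover, the map $y\mapsto y[B]$ is a bijection.*
2. *A fraction at least $2\delta$ of the instances $y$ satisfy $g(y)\ne g(y[\{d\}])$. We call these instances* pivotal.

*Proof.* The statement on deviations is immediate. It shows that $y[B]$ and $B$ determine the path of $y$, and hence $y$.

The map $y\mapsto y[\{d\}]$ splits the instances into pairs on which $T_d$ takes opposite values. On a non-pivotal pair, $g$ is right exactly once. If a fraction $p$ of the instances is pivotal, the agreement is therefore at most $p+(1-p)/2$. This gives $p\ge2\delta$. ∎

Fix $y$ and write $\varphi(B)=g(y[B])$. Say that a level $k$ is *relevant at $B$* if the variable of level $k$ on the path of $y$ belongs to $\mathit{Rel}(y[B],g)$. Define *necessary at $B$* similarly.

A set $P\subseteq[\ell]$ is *open after $\ell$* if $\varphi(P\cup S)$ is not constant as $S$ ranges over the subsets of $\{\ell+1,\dots,d\}$. Otherwise $P$ is *closed after $\ell$*, and the constant is its *value*. If $y$ is pivotal, the empty set is open after every $\ell<d$.

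**Lemma 4.** *Let $P$ be open after $\ell$.*

1. *There is a non-empty $S\subseteq\{\ell+1,\dots,d\}$ such that $\max S$ is relevant at $P$ and necessary at $P\cup S$.*
2. *Let $Z\subseteq[\ell]\setminus P$ be non-empty, and let $\tau\in\{0,1\}$. Suppose that $\varphi(P\cup Z'\cup S)=\tau$ for all non-empty $Z'\subseteq Z$ and all $S\subseteq\{\ell+1,\dots,d\}$. Then every level in $Z$ is relevant at $P\cup Z$.*

*Proof.* For item 1, take a minimal $S$ with $\varphi(P\cup S)\ne\varphi(P)$. Its variables form a contrastive explanation for $y[P]$, and each of them is necessary for $y[P\cup S]$.

For item 2, take a minimal $S$, possibly empty, with $\varphi(P\cup S)\ne\tau$. The instance $y[P\cup Z]$ has value $\tau$, and flipping the variables at all the levels of $Z\cup S$ changes this value. Flipping a proper subset either leaves a non-empty part of $Z$ in place, or yields $y[P\cup S']$ with $S'\subsetneq S$. In both cases the value is $\tau$. So these variables form a contrastive explanation for $y[P\cup Z]$. ∎

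**A random process.** Let $L=\lfloor(d-1)/3^j\rfloor$. Draw $y$ uniformly. If $y$ is pivotal, perform $j$ steps of the following process. Its state is a pair $(P,I)$, where $I$ is an interval of levels and $P\subseteq[\min I-1]$ is open after $\max I$. Initially, $P=\emptyset$ and $I=[3^jL]$.

At step $i$, cut $I$ into three equal consecutive intervals $I_i,I_i',I_i''$, and draw $v_i$ uniformly from $I_i$.

- If $P\cup\{v_i\}$ is open after $\max I_i'$, set $\sigma_i=\star$ and move to $(P\cup\{v_i\},I_i')$.
- Otherwise, let $\sigma_i\in\{0,1\}$ be its value, and move to $(P,I_i'')$.

Both moves preserve the condition on states.

Some word $\sigma\in\{\star,0,1\}^j$ is produced with probability $p\ge2\delta3^{-j}$. Fix this word. It determines the intervals $I_1,\dots,I_j$, which are disjoint, increasing, and of length at least $L$. If $y$ and $v_1\in I_1,\dots,v_j\in I_j$ are drawn uniformly and independently, they form a run with word $\sigma$ with probability $p$.

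Let $\tau$ be a most frequent letter of $\sigma$, and let $e$ be its last position. Put
$$B=\{v_i:\ i\le e\text{ and }\sigma_i\in\{\star,\tau\}\}.$$
The indices involved depend only on $\sigma$, and there are at least $j/3$ of them. So $B$ is uniformly distributed over a family of at least $L^{j/3}$ sets, independently of $y$.

**Each run yields a relevant feature.** Consider a run with word $\sigma$, and let $x=y[B]$.

If $\tau=\star$, then $B$ is the set $P$ after step $e$. By Lemma 4(1), some level greater than $\max B$ is relevant at $B$. Thus:

(A) $\mathit{Rel}(x,g)$ contains the variable of a node $w$ with $\mathrm{dev}(w,x)=B$.

If $\tau\in\{0,1\}$, let $(P,I)$ be the state before step $e$. Let $\ell=\max I$ and $Z=\{v_i:\sigma_i=\tau\}$, so that $B=P\cup Z$. Take a non-empty $Z'\subseteq Z$ with least element $v_i$, and a set $S\subseteq\{\ell+1,\dots,d\}$. The set $P\cup Z'\cup S$ consists of the set found to be closed at step $i$, together with levels greater than $\max I_i'$. Hence $\varphi(P\cup Z'\cup S)=\tau$. By Lemma 4(2), the level $v_e=\max B$ is relevant at $B$. Thus:

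(B) $\mathit{Rel}(x,g)$ contains the variable of the node $w$ of level $\max B$ with $\mathrm{dev}(w,x)=B\setminus\{\max B\}$.

**Counting.** Call $B$ *good for $x$* if the statement corresponding to $\tau$, either (A) or (B), holds. For a fixed $x$, distinct good sets give distinct nodes, and hence distinct relevant variables.

By Lemma 3(1), $x=y[B]$ is uniform and independent of $B$. So the proportion of sets that are good for $x$ has average at least $p$. Since it is at most 1, it is at least $p/2$ for a fraction at least $p/2$ of the instances. These instances have at least $(p/2)L^{j/3}$ relevant features, which is the first assertion.

For the second, take $j=\lfloor\frac12\log_3d\rfloor$. Then $3^j\le\sqrt d$ and $L\ge\sqrt d-2$. The average is at least $\delta^2d^{-1}L^{j/3}=d^{\Omega(\log d)}$. ∎

### Proof of Proposition 3

**Item 1.** Let $\varepsilon'=\varepsilon/3$, and consider $G(T,b,1,\varepsilon')$ with $b=\lfloor r^{1/5}\rfloor$. Its depth is at most $d^{J+1}=d^{O(\log d/\log r)}$.

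Take $m=\lceil4(\ln d)/\varepsilon'\rceil$. Then $M=m(m+1)/2$, so $\varepsilon'M\ge2m\ln d$. By Lemma 2, and since $\log^3d\le r^{3/4}$, every $x$ satisfies
$$\mathbb E|\mathit{Rel}(x,G)|\le3d^{\,J+1+bJm}=2^{O(b\log^3d/\varepsilon)}\le2^{O(r^{19/20}/\varepsilon)}.$$
For large $d$, this is at most $2^r/3$. Average over the given distribution. By Markov's inequality, the error exceeds $\varepsilon$ with probability at most $1/3$, and the average number of relevant features exceeds $2^r$ with probability at most $1/3$. So a suitable tree exists.

**Item 2.** We keep the notation of the previous proof, with $\delta=1/2-\varepsilon$. Call a non-empty set $B\subseteq[d]$ *relevant for $y$* if the level $\max B$ is relevant at $B$, and define *necessary for $y$* similarly.

**Lemma 5.** *Let $q,j\ge1$ be integers with $(4q)^j<d$. Every pivotal $y$ has at least $2^q-1$ relevant sets or at least $(4q)^{j(j-1)/2}$ necessary sets.*

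*Proof.* Suppose that $y$ has fewer than $2^q-1$ relevant sets. We prove the following by induction on $i$: if $I$ is an interval of length $(4q)^i$ and $P\subseteq[\min I-1]$ is open after $\max I$, then at least $(4q)^{i(i-1)/2}$ necessary sets $B$ satisfy $B\cap[\min I-1]=P$. The lemma is the case $P=\emptyset$, $I=[(4q)^j]$.

For $i=0$, this follows from Lemma 4(1). For $i\ge1$, cut $I$ into consecutive intervals $I_1,I_1',\dots,I_{2q},I_{2q}'$ of length $(4q)^{i-1}$.

Assume that every $I_u$ contains a level $v$ such that $P\cup\{v\}$ is closed after $\max I_u'$. Choose one such level in each $I_u$, and keep $q$ of them that give the same value $\tau$. Let $Z'$ be a non-empty set of kept levels, with least element in $I_u$. The other elements of $Z'$, and all the levels beyond $I$, exceed $\max I_u'$. So $\varphi(P\cup Z'\cup S)=\tau$ for every set $S$ of levels beyond $I$. By Lemma 4(2), $P\cup Z$ is then a relevant set for every non-empty set $Z$ of kept levels. This gives $2^q-1$ relevant sets, a contradiction.

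Hence, for some $u$, the set $P\cup\{v\}$ is open after $\max I_u'$ for all $v\in I_u$. Apply the induction hypothesis to each pair $(P\cup\{v\},I_u')$. The families obtained are disjoint, because their members meet $I_u$ exactly in $\{v\}$. Together they contain at least
$$(4q)^{i-1}(4q)^{(i-1)(i-2)/2}=(4q)^{i(i-1)/2}$$
necessary sets, each of which meets $[\min I-1]$ in $P$. ∎

For a non-empty $B$, let $w_B(x)$ be the node of level $\max B$ whose deviation set with respect to $x$ is $B\setminus\{\max B\}$. By Lemma 3(1),
$$\Pr_y[B\text{ is relevant for }y]=\Pr_x[\mathrm{var}(w_B(x))\in\mathit{Rel}(x,g)].$$
For a fixed $x$, the nodes $w_B(x)$ are distinct. Summing over $B$ shows that $\mathbb E_x|\mathit{Rel}(x,g)|$ is at least the average number of relevant sets. The same holds for $\mathit{Nec}$ and necessary sets.

By Lemma 3(2), one of the two alternatives of Lemma 5 holds for a fraction at least $\delta$ of all instances. Therefore
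$$\mathbb E_x|\mathit{Rel}(x,g)|\ge\delta(2^q-1)\qquad\text{or}\qquad\mathbb E_x|\mathit{Nec}(x,g)|\ge\delta(4q)^{j(j-1)/2}.$$

Take $q=r+\lceil\log(1/\delta)\rceil+1$ and $j=\lfloor\log_{4q}(d-1)\rfloor$. Then $\delta(2^q-1)>2^r$, which excludes the first alternative. Since $r\le\sqrt d/5$, we have $j\ge2$ for large $d$. It follows that $j(j-1)/2\ge j^2/4$ and $j\ge\frac23\log_{4q}(d-1)$. Consequently,
$$\mathbb E_x|\mathit{Nec}(x,g)|\ \ge\ \delta\cdot2^{\log^2(d-1)/(9\log(4q))}=d^{\Omega(\log d/\log r)}.\qquad∎$$
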